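# SHARP CONVERGENCE RATES OF A CONJUGATE GRADIENT PROJECTION ALGORITHM WITH AN ε-ACTIVE SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

The conjugate gradient projection algorithm of Wang, Zhang and Xu was claimed to converge superlinearly. We determine its worst-case rate, after correcting a sign without which it is not well defined. With bounded and uniformly positive definite metrics, iterates that converge to a minimizer satisfying linear independence and quadratic growth have error $O(k^{-1/2})$. For every choice of the parameters, this rate is attained in minimizing $\frac12\|x\|^2$ on $R^3$ under two suitable linear constraints, with the exact Hessian, from almost every starting point near the solution. No monotone line search gives even linear convergence there. For problems with Lipschitz gradients and uniformly regular constraints, we also obtain the sharp iteration bound $\tau^{-4}$ for a KKT residual $\tau$ and, in the convex case with bounded iterates, $\tau^{-3}$ for an objective gap $\tau$.

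*Mathematics subject classification:* 90C30, 65K05.
*Key words*: Constrained optimization, Conjugate gradient projection, $\epsilon$-active set, Lower bound, Sublinear convergence.

## 1. Introduction

We study a feasible direction method for the problem

$$\min\{f(x): g_j(x)\le 0,\ j\in I=\{1,\dots,m\},\ x\in R^n\}. \tag{1}$$

Wang, Zhang and Xu [12] proposed an algorithm that selects an $\epsilon$-active set by a determinant test and forms one conjugate projection matrix per iteration. This matrix gives both a quasi-Newton trial step and an explicit fallback direction. Their Theorem 2 states that cluster points are KKT points. Their Theorem 3 asserts superlinear convergence under linear independence, the strong second-order condition and a Dennis–Moré condition.

The determinant test keeps $\epsilon$ away from zero, so a constraint that is inactive at the solution can stay in the working set forever. The proof of [12, Lemma 10] overlooks this case when it uses $g_{J_k}(x^*)=0$. One might expect the fallback direction to give at least linear convergence there. We show that it does not, and we find the exact worst case.

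The results are listed below. They concern the algorithm with the sign correction of Section 2, under the regularity assumptions A1–A3 of Section 3. The first two rows also assume convergence to a minimizer $x^*$ with linear independence and quadratic growth.

| Setting | Upper bound | Metrics in the matching example |
|---|---|---|
| Local error | $O(k^{-1/2})$ | identity, which is the exact Hessian |
| Local error, if $\nabla f(x^*)\ne0$ and the working set settles | $O(k^{-1})$ | prescribed, satisfying A3 |
| Iterations to objective gap $\tau$, for convex data and bounded iterates | $O(\tau^{-3})$ | identity |
| Iterations to KKT residual $\tau$ | $O(\tau^{-4})$ | identity |

The first example satisfies every assumption of [12], and the BFGS update produces its metrics. It therefore disproves [12, Theorem 3]. We also show that under A3 the conclusion about cluster points cannot be improved to convergence of the iterates, even for a convex quadratic program with metrics tending to the identity. On the positive side, changing one formula gives local R-linear convergence.

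The closest earlier lower bounds are those of Canon and Cullum [2] for the Frank–Wolfe method and of Pironneau and Polak [10] for a procedure of Zoutendijk. See [7] for a recent Frank–Wolfe lower bound and [1] for nonconvergence of its iterates. For a strongly convex objective, the Frank–Wolfe method is linearly convergent when the solution is interior [6], whereas our main example has an interior solution. The exponents 3 and 4 above should be compared with the sharp exponents 1 and 2 of the gradient method [4, 3]. Recent examples that limit superlinear convergence theorems for BFGS [8] and stabilized SQP [13] still converge at least R-superlinearly.

Our upper bounds follow the descent and error bound scheme of Luo and Tseng [9], with an additional counting argument for the second row. The use of Huber-type functions in worst-case examples is taken from [4]. The main new construction is a pair of nearly parallel inactive constraints that keeps the fallback direction from becoming short.

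Section 2 states the algorithm. Sections 3 and 4 prove the global and local upper bounds. Section 5 contains the examples.

## 2. Algorithm

Let $X$ be the feasible set, $s_j=-g_j$ the slacks, $E$ the identity matrix and $e=(1,\dots,1)^T$. We omit the iteration index where possible. Given $x\in X$, a working set $J$ and a symmetric positive definite matrix $H$, put

$$A=(\nabla g_j(x),\ j\in J),\qquad B=(A^THA)^{-1}A^TH,\qquad P=H-HAB,$$

$$\lambda=-B\nabla f,\qquad d^0=-P\nabla f-B^Tg_J,\qquad \lambda^0=\lambda+(A^THA)^{-1}g_J .$$

Our $\lambda$ and $\lambda^0$ are called $\lambda^1$ and $\lambda$ in [12]. Direct substitution gives

$$H^{-1}d^0+\nabla f+A\lambda^0=0,\qquad A^Td^0=s_J. \tag{2}$$

We use (2) to write the test in Step 3 in an equivalent form.

**Algorithm:**

**Step 0.** Fix $\alpha\in(0,\frac12)$, $\beta,\eta\in(0,1)$, $\theta\in(\frac12,1)$ and $\epsilon_0,\delta_0>0$. Choose $x_0\in X$ and $H_0$. Set $\epsilon=\epsilon_0$ and $\delta=\delta_0$.

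**Step 1.** At $x=x_k$, put $J=\{j:s_j(x)<\epsilon\}$. While $\det(A^TA)\le\epsilon$, halve $\epsilon$ and recompute $J$. An empty determinant equals 1.

**Step 2.** Stop if $x$ is a KKT point.

**Step 3.** Test whether $\|d^0\|\le\delta$, $\lambda^0\ge-\eta\|d^0\|e$, $x+d^0\in X$ and
$$f(x+d^0)\le f(x)-\alpha (d^0)^TH^{-1}d^0 .$$
If so, set $x_{k+1}=x+d^0$, halve $\delta$ and go to Step 7.

**Step 4.** Define $U=(u_j,\ j\in J)$ by
$$u_j=\begin{cases}\lambda_j,&\lambda_j<0,\\ s_j,&\lambda_j\ge0.\end{cases} \tag{3}$$
Put $d^1=-P\nabla f+B^TU$, $D=\|d^1\|$, $d^2=-P\nabla f-DB^Te$ and $\psi=-\nabla f^Td^1$.

**Step 5.** Put $d=(1-\rho)d^1+\rho d^2$, with the largest $\rho\in(0,1]$ for which $-\nabla f^Td\ge\theta\psi$.

**Step 6.** Take the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that $x+td\in X$ and
$$f(x+td)\le f(x)-\alpha t\psi. \tag{4}$$
Set $x_{k+1}=x+td$.

**Step 7.** Choose $H_{k+1}$, increase $k$ and return to Step 1.

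Three points differ from the printed text of [12].

First, the second line of (3) is printed there as $-|g_j|$. With that sign the algorithm is not defined. For example, take $f=x^2/2$, $g=-x-\gamma$, $H=1$ and $0<x<\gamma$, with $\gamma$ small. Step 3 fails, $d^1=d^2=x+\gamma$ is an ascent direction, and no $\rho$ satisfies Step 5. The sign in (3) is the one that gives the descent identity used in [12, Lemma 4].

Second, Step 2 stops at every KKT point. The printed test misses those at which $J$ contains an inactive constraint.

Third, Step 7 allows any metrics satisfying A3 below. The global analysis of [12] uses no other property of the quasi-Newton update.

We also consider replacing (3) by the usual complementarity residual

$$u_j=\min\{\lambda_j,s_j\}. \tag{3'}$$

Under either rule $u_j\le s_j$. Moreover, $J$ splits into a set $J'$ where $u_j=\lambda_j$ and a set $J''$ where $u_j=s_j$ and $\lambda_j\ge0$.

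**Lemma 1.** *Let $\zeta=\nabla f+A\lambda$ and $p=\zeta^TH\zeta$. Then $P\nabla f=H\zeta$ and*

$$\psi=p+\sum_{J'}\lambda_j^2+\sum_{J''}\lambda_js_j,\qquad -\nabla f^Td^2=p-De^T\lambda, \tag{5}$$

$$(d^1)^TH^{-1}d^1=p+U^T(A^THA)^{-1}U. \tag{6}$$

*If $x$ is not a KKT point, then $\psi>0$, Step 5 is well defined, and*

$$A^Td=(1-\rho)U-\rho De,\qquad \rho D\,e^T\lambda\le(1-\theta)\psi. \tag{7}$$

*Proof.* The identities follow from $BA=E$, $PA=0$ and $B\nabla f=-\lambda$. If $\psi=0$, then (5) shows that $\lambda$ is a KKT multiplier. If $\psi>0$, the affine inequality in Step 5 holds strictly at $\rho=0$, so $\rho$ exists. That inequality reads
$$(1-\rho)\psi+\rho p-\rho De^T\lambda\ge\theta\psi .$$
Since $p\le\psi$, the inequality in (7) follows. □

## 3. Convergence

The following assumptions hold in this section and the next.

**A1.** *The gradients $\nabla f$ and $\nabla g_j$ are $L$-Lipschitz on a convex set containing all iterates and trial points.*

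**A2.** *At the iterates, $\|\nabla f\|\le G$, $\|\nabla g_j\|\le G$ and $f\ge f_{\rm low}$. The tolerance $\epsilon$ stays above some $\bar\epsilon>0$.*

**A3.** *The eigenvalues of all $H_k$ lie in an interval $[a,b]$ with $a>0$.*

Given A3, compactness yields A1 and A2 whenever the data are $C^2$, the iterates are bounded, and the active gradients are linearly independent on $X$. Thus the hypotheses of [12, Theorem 3] imply A1–A3.

In this section, $c$ and $C$ denote positive constants depending only on $m,L,G,\bar\epsilon,a,b$ and the parameters in Step 0. Their values may change between occurrences. We measure stationarity by the standard residual

$$\chi(x)^2=\min_{\mu\ge0}\Big\{\Big\|\nabla f(x)+\sum_{j\in I}\mu_j\nabla g_j(x)\Big\|^2+\sum_{j\in I}\mu_js_j(x)\Big\}.$$

**Lemma 2.** *In an iteration that reaches Step 6, we have $D\le C$, $\|d\|\le CD$, $\chi(x)^2\le C\psi$ and*

$$t\ge c\min\{1,\psi/D^2\},\qquad t\ge c\psi. \tag{8}$$

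*Proof.* Since $\det(A^TA)>\bar\epsilon$ and $\|A\|\le\sqrt m\,G$, the singular values of $A$ lie in $[c,C]$. Also $0\le s_j<\epsilon_0$ on $J$. Hence $B,P,\lambda,\lambda^0,U$ and $D$ are bounded. By (6),

$$c(p+\|U\|^2)\le D^2\le C(p+\|U\|^2). \tag{9}$$

As $\|P\nabla f\|^2\le bp$, both $\|d^2\|$ and $\|d\|$ are at most $CD$. Taking $\mu_j=\lambda_j$ on $J''$ and $\mu_j=0$ elsewhere gives $\chi^2\le C\psi$ by (5).

Next we show that $\rho D\ge c\psi$. If $\rho=1$, this follows from $\psi\le GD$. Otherwise equality holds in Step 5, and
$$(1-\theta)\psi=\rho(\psi+\nabla f^Td^2)\le C\rho D.$$

For $0<t\le1$, assumption A1, (7) and $u_j\le s_j$ now give

$$\begin{aligned}
f(x+td)&\le f(x)-\theta t\psi+Ct^2D^2,\\
g_j(x+td)&\le-ct\psi+Ct^2D^2, && j\in J,\\
g_j(x+td)&\le-\bar\epsilon+Ct, && j\notin J.
\end{aligned}$$

Since $\theta>\alpha$, every $t\le c\min\{1,\psi/D^2\}$ is acceptable. Backtracking loses at most a factor $\beta$. The second bound in (8) follows because $D$ and $\psi$ are bounded. □

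**Lemma 3.** *Every iteration satisfies $f(x_k)-f(x_{k+1})\ge c\chi(x_k)^4$. If Step 3 succeeds, then also $\chi(x_k)^2\le C\|d^0\|$.*

*Proof.* In Step 6 the decrease is at least $\alpha t\psi\ge c\psi^2\ge c\chi^4$.

If Step 3 succeeds, take $\mu_j=\max\{\lambda_j^0,0\}$ on $J$ and $\mu_j=0$ elsewhere. By (2) and the test on $\lambda^0$, both $\|\nabla f+A\mu_J\|$ and $\mu_J^Ts_J$ are at most $C\|d^0\|$. Since $\|d^0\|\le\delta_0$, we get $\chi^2\le C\|d^0\|$. The decrease is at least $\alpha\|d^0\|^2/b\ge c\chi^4$. □

**Theorem 1.** *Let A1–A3 hold, with either rule (3) or (3').*

*(i) At most $C(f(x_0)-f_{\rm low})\tau^{-4}$ iterates satisfy $\chi(x_k)>\tau$.*

*(ii) If $f$ and all $g_j$ are convex, and all iterates are within distance $R$ of a minimizer $x^*$, then*
$$f(x_k)-f(x^*)\le C(R+G)^{4/3}k^{-1/3}.$$

*Proof.* Summing the inequality of Lemma 3 gives (i).

For (ii), put $\Delta_k=f(x_k)-f(x^*)$. Convexity of the Lagrangian, with the multiplier that attains $\chi=\chi(x_k)$, gives $\Delta_k\le R\chi+\chi^2\le(R+G)\chi$. Hence $\Delta_k-\Delta_{k+1}\ge c(R+G)^{-4}\Delta_k^4$. By convexity of $\Delta\mapsto\Delta^{-3}$, each iteration increases $\Delta_k^{-3}$ by at least $3c(R+G)^{-4}$. □

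## 4. The Rate of Convergence

We now add a local assumption. Constants in this section may depend on the problem and on the run.

**A4.** *The sequence $\{x_k\}$ is infinite and converges to $x^*$. The data are $C^2$ near $x^*$. The gradients $\nabla g_j(x^*)$, $j\in I^*=\{j:g_j(x^*)=0\}$, are linearly independent. For feasible $x$ near $x^*$,*
$$f(x)-f(x^*)\ge c\|x-x^*\|^2.$$

The second-order sufficient condition implies this growth. Strict complementarity is not assumed. Write $\lambda^*$ for the multiplier at $x^*$ and $\Delta_k=f(x_k)-f(x^*)$.

**Lemma 4.** *For large $k$, $\Delta_k\le C\chi(x_k)^2$.*

*Proof.* Let $\mu=\mu_k$ attain $\chi=\chi(x_k)$. Lemma 3 gives $\chi\to0$. Thus $\mu_j\to0$ for $j\notin I^*$, and linear independence gives $\mu\to\lambda^*$. In particular, $\lambda^*\le2\mu$ for large $k$.

Put $\bar x=x_k-x^*$, $s=s(x_k)$, $\mathcal L(x,\mu)=f(x)+\mu^Tg(x)$ and $W=\nabla^2_{xx}\mathcal L(x^*,\lambda^*)$. Expand $\mathcal L(\cdot,\mu)$ at $x_k$ and use $\mathcal L(x^*,\mu)\le f(x^*)$. Then expand $\mathcal L(\cdot,\lambda^*)$ at $x^*$. The two expansions give

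$$\begin{aligned}
\Delta_k&\le\mu^Ts+\chi\|\bar x\|-\tfrac12\bar x^TW\bar x+o(\|\bar x\|^2),\\
\Delta_k&=(\lambda^*)^Ts+\tfrac12\bar x^TW\bar x+o(\|\bar x\|^2).
\end{aligned}$$

Adding them and using $\|\bar x\|^2\le C\Delta_k$, we obtain
$$2\Delta_k\le3\chi^2+C\chi\sqrt{\Delta_k}+o(\Delta_k),$$
which proves the lemma. □

**Theorem 2.** *Let A1–A4 hold.*

*(i) We have $\|x_k-x^*\|=O(k^{-1/2})$.*

*(ii) If $J_k\subseteq I^*$ for large $k$, or if rule (3') is used, then the convergence is R-linear.*

*(iii) If $\nabla f(x^*)\ne0$ and $J_k$ is eventually constant, then $\|x_k-x^*\|=O(k^{-1})$.*

*Proof.* (i). Lemmas 3 and 4 give $\Delta_k-\Delta_{k+1}\ge c\Delta_k^2$ for large $k$. Hence $\Delta_k=O(1/k)$, and quadratic growth gives the claim.

(ii). Call a Step 6 iteration *long* if rule (3) is used and $J''\not\subseteq I^*$. Call the other Step 6 iterations *short*.

Short iterations with large $k$ satisfy $\|U\|^2\le C\psi$. Under (3') this holds because $u_j^2\le\lambda_ju_j$. Under (3) it follows from (5) and
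$$s_j^2\le C\|x_k-x^*\|^2\le C\Delta_k\le C\psi,\qquad j\in I^*.$$
By (9) and (8), these iterations have $t\ge c$. Since $\psi\ge c\Delta_k$, they satisfy

$$\Delta_{k+1}\le\Lambda\Delta_k \tag{10}$$

for a fixed $\Lambda\in[\frac12,1)$.

At the $i$th success of Step 3, $\|d^0\|\le2^{1-i}\delta_0$. By Lemmas 3 and 4, the gap there is at most $C2^{-i}$. Under the hypotheses of (ii), only finitely many iterations are long. Among the first $k$ iterations, therefore, either the short ones or the successes of Step 3 number at least $k/2-C$. As $\Delta_k$ is decreasing, $\Delta_k\le C\Lambda^{k/2}$.

(iii). The final working set $J$ contains $I^*$. By (ii), we may assume that rule (3) is used and $J\ne I^*$. Then (2) keeps $\|d^0\|$ away from zero, so Step 3 succeeds only finitely often. The decrease $c\psi_k^2$ in Step 6 gives $\psi_k\to0$.

We have
$$\lambda_k=\lambda_J^*-B_k(\nabla f(x_k)+A_k\lambda^*_J)\to\lambda_J^*,$$
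and $e^T\lambda_J^*>0$ because $\nabla f(x^*)\ne0$. Thus $\rho_kD_k\to0$ by (7). In long iterations $D_k\ge c$, so $\rho_k\to0$ along them.

Put $\Phi=\sum_{j\in J\setminus I^*}g_j$. For $j\in J\setminus I^*$, the number $u_j$ is either $\lambda_j$, which tends to zero, or $s_j\ge c$. In a long iteration the second case occurs at least once. Hence (7) gives $\nabla\Phi(x_k)^Td_k\ge c$ for large $k$. Since $d_k$ is bounded and $t_kd_k\to0$, each such iteration satisfies
$$\Phi(x_{k+1})-\Phi(x_k)\ge ct_k\ge c\psi_k\ge c\Delta_k .$$
If the iterations $k,\dots,k+N-1$ are all long, it follows that
$$cN\Delta_{k+N}\le\Phi(x_{k+N})-\Phi(x_k)\le C\sqrt{\Delta_k}.$$

Together with (10), this shows that $\Delta_{k+N}\le\Lambda\Delta_k$ whenever $N\ge C\Delta_k^{-1/2}$. So the number of indices with $\Delta_k\in(\Lambda^{i+1},\Lambda^i]$ is $O(\Lambda^{-i/2})$. Summing over $i$ gives $k=O(\Delta_k^{-1/2})$, which proves (iii). □

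The first hypothesis of (ii) is an active set identification property, of the kind obtained in [5]. The determinant test does not provide it, as the next section shows.

## 5. Worst-Case Examples

From now on rule (3) is used. Fix any parameters in Step 0 and put

$$\sigma=\frac{1-\theta}{20}<\frac1{40},\qquad \gamma=\frac13\min\Big\{\epsilon_0,\frac{\sigma^2}8\Big\},\qquad r=\frac{\alpha\sigma\gamma}{20},\qquad K=\frac8{\alpha\gamma}.$$

Write $x=(v,w,z)$ and $y=(v,w)$. Let $\varphi\in C^2(R)$ satisfy $\varphi\ge0$ and $0\le\varphi''\le1$. We apply the algorithm with $H_k=E$ to

$$\begin{array}{ll}\min & f(x)=\frac12(v^2+w^2)+\varphi(z)\\[2pt]
\text{s.t.}& g_1(x)=\frac12(\sigma w-v)-\gamma\le0,\\[2pt]
& g_2(x)=-\frac12(\sigma w+v)-2\gamma\le0.\end{array} \tag{11}$$

Let $\Omega=\{x:2f(x)\le r^2\}$. Steps that do not increase $f$ preserve $\Omega$. Since $(\varphi')^2\le2\varphi$, we have $\|y\|^2+\varphi'(z)^2\le r^2$ on $\Omega$. There the two slacks are within $\gamma/10$ of $\gamma$ and $2\gamma$, so $\Omega$ is strictly feasible.

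For $J=\{1,2\}$ we have $\det(A^TA)=\sigma^2/4$. Thus, in a run starting in $\Omega$, the tolerance never falls below $3\gamma$, and always $J=\{1,2\}$. The point $x+d^0$ satisfies $g_1=g_2=0$, so its first coordinate is $-3\gamma$. Its objective value exceeds $f(x)$, and Step 3 always fails.

The quantities in Step 4 are

$$\lambda_1=v-w/\sigma,\qquad\lambda_2=v+w/\sigma,\qquad p=\varphi'(z)^2,$$

$$d^1=(-\omega,\ q,\ -\varphi'(z)),\qquad d^2=(M,\ 0,\ -\varphi'(z)),$$

where $\omega=u_1+u_2$, $q=(u_1-u_2)/\sigma$ and $M=2D\ge2|q|$. Consequently

$$d=\big(\rho M-(1-\rho)\omega,\ (1-\rho)q,\ -\varphi'(z)\big),\qquad -\nabla f^Td=(1-\rho)\psi+\rho(p-vM). \tag{12}$$

On $\Omega$ we have $|\lambda_j|\le\gamma/10$. Suppose that some $\lambda_j\ge0$, as is the case whenever $v\ge0$. Then $U$ is within $\gamma/10$, componentwise, of $(\gamma,0)$, $(0,2\gamma)$ or $(\gamma,2\gamma)$. Therefore

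$$\sigma|q|\ge0.8\gamma,\qquad 0<\omega\le4\sigma|q|. \tag{13}$$

So the direction stays long while $v\ge0$. The next lemma shows that Step 5 prevents the iterates from leaving this half-space. A subscript $+$ denotes a value at $x_+=x+td$, and $d_v,d_y,d_z$ denote components of $d$.

**Lemma 5.** *Let $x\in\Omega$, $v\ge0$ and $p>0$. If $t>0$ and $f(x_+)\le f(x)$, then*

$$\psi\ge p+\frac\gamma2\|y\|,\qquad t\le\frac p{\gamma^2}+\frac{2\|y\|}\gamma<\frac14,\qquad v_+\ge0 .$$

*Proof.* We have $\max_j\lambda_j=v+|w|/\sigma\ge\|y\|$ and $|\lambda_1|+|\lambda_2|\le2\|y\|/\sigma$. Hence (5) gives
$$p+0.9\gamma\|y\|\le\psi\le p+4.2\gamma\|y\|/\sigma .$$
By (12) and (13),
$$\|d_y\|\ge\sqrt{\rho^2M^2+(1-\rho)^2q^2}-\omega\ge\frac{|q|}{\sqrt2}-\frac{|q|}{10}\ge\frac{|q|}2 .$$
Also $-\nabla f^Td\le\psi$, because $v\ge0$. Convexity of $\varphi$ gives $f(x_+)\ge f(x)-t\psi+\frac12t^2\|d_y\|^2$. Therefore

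$$t\le\frac{8\psi}{q^2}\le\frac{12.5\sigma^2p}{\gamma^2}+\frac{52.5\sigma\|y\|}{\gamma},$$

which implies the stated bound on $t$.

If $d_v\ge0$, then $v_+\ge0$. Suppose $d_v<0$. Then $\rho M<\omega$, so $\rho<2\sigma$ and equality holds in Step 5. By (12),
$$v\omega\ge\rho vM=(1-\theta-\rho)\psi+\rho p\ge18\sigma\psi .$$
Since $|d_v|\le\omega$, we conclude that
$$t|d_v|\le\frac{8\psi\omega}{q^2}\le\frac{8v\omega^2}{18\sigma q^2}\le8\sigma v\le v. \qquad\Box$$

Suppose that such a step also satisfies (4). Since $\varphi(z_+)\ge\varphi(z)-tp$, Lemma 5 gives

$$\|y_+\|^2\le\|y\|^2+t\,(2p-\alpha\gamma\|y\|). \tag{14}$$

Define
$$T=\{x\in\Omega:\ v\ge0,\ p>0,\ \|y\|\le Kp\}.$$

**Lemma 6.** *If $x\in T$ and $t>0$ satisfies (4), then $t\le K^2p/6$ and $x_+\in T$.*

*Proof.* Since $\gamma K>16$, Lemma 5 gives $t\le K^2p\,(\frac1{256}+\frac18)\le K^2p/6$ and $v_+\ge0$.

The function $\varphi'$ is 1-Lipschitz, so $p_+\ge(1-t)^2p>0$ and $p_+^2\ge(1-4t)p^2$. Also $K^2p\le K^2r^2\le\frac12$. With (14), this yields
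$$K^2p_+^2-\|y_+\|^2\ge K^2p^2-\|y\|^2-t\,(4p-\alpha\gamma\|y\|).$$
If $\|y\|\ge Kp/2$, then $4p-\alpha\gamma\|y\|\le0$, and the right side is nonnegative. Otherwise the right side is at least $\frac34K^2p^2-4tp\ge\frac1{12}K^2p^2$. □

Lemmas 5 and 6 use no property of $M$ other than $M\ge2|q|$. We next treat the other half-space.

**Lemma 7.** *Let $\varphi(z)=z^2/2$, $x\in\Omega$, $v<0$ and $z\ne0$. If $t>0$ and $f(x_+)\le f(x)$, then $d_v\ge|v|+|z|$ and $t<1$.*

*Proof.* Suppose first that some $\lambda_j\ge0$. Since $p-vM\ge0$, the value $\rho=1-\theta=20\sigma$ is admissible in Step 5. By (12) and (13), $d_v\ge36\sigma|q|\ge\gamma$. Both $|v|+|z|$ and $td_v$ are at most $2r<\gamma$, which gives the claims.

Now let both multipliers be negative. Then $|w|<\sigma|v|$, $U=\lambda$ and $\omega=2v$. Hence
$$\psi=z^2+2v^2+2w^2/\sigma^2\le z^2+4v^2,\qquad M\ge2\sqrt{4v^2+z^2}\ge\max\{4|v|,\ 2|v|+|z|\}.$$
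Thus $p-vM\ge\psi$, so $\rho=1$ and $d=(M,0,-z)$. This proves the bound on $d_v$. The point $x+d=(v+M,w,0)$ has $v+M\ge|v|+|z|$, so $f(x+d)>f(x)$. By convexity, $t<1$. □

**Theorem 3.** *Take $\varphi(z)=z^2/2$ in (11), so that $f(x)=\frac12\|x\|^2$ and $x^*=0$. Let $H_k=E$, $\|x_0\|\le r$ and $z_0\ne0$.*

*(i) The algorithm generates an infinite sequence with*
$$\frac{\alpha\gamma}8\le\liminf_{k\to\infty}\sqrt k\,\|x_k\|\le\limsup_{k\to\infty}\sqrt k\,\|x_k\|<\infty .$$
*The lower bound holds for all positive step lengths satisfying (4).*

*(ii) If Step 6 is replaced by any choice of positive step lengths with $f(x_{k+1})\le f(x_k)$, then $\limsup_k k\|x_k\|\ge\gamma/6$.*

*Proof.* We have $z_{k+1}=(1-t_k)z_k$. By Lemmas 5 and 7, $t_k<1$ and $z_k\ne0$ for all $k$, so the run is infinite. If $\sum t_k<\infty$, then $z_k$ has a nonzero limit and both lower bounds are trivial. Assume therefore that $\sum t_k=\infty$.

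If $v_k$ and $v_{k+1}$ are both negative, Lemma 7 gives $|v_{k+1}|\le(1-t_k)|v_k|-t_k|z_k|$. Hence
$$|v_{k+1}/z_{k+1}|\le|v_k/z_k|-t_k.$$
This cannot hold for all $k$. By Lemma 5, $v_k\ge0$ for all large $k$.

(i). If $v_k\ge0$ and $\|y_k\|>Kp_k$, then (14) gives $\|y_{k+1}\|\le\|y_k\|-\frac38\alpha\gamma t_k$. This cannot hold for all large $k$ either. So the iterates enter $T$, and they stay there by Lemma 6. In $T$,

$$\frac1{z_{k+1}^2}=\frac1{(1-t_k)^2z_k^2}\le\frac{1+4t_k}{z_k^2}\le\frac1{z_k^2}+K^2. \tag{15}$$

Therefore $\liminf kz_k^2\ge K^{-2}$, which is the lower bound. For the backtracking rule, Theorem 1(ii) gives $x_k\to0$, and Theorem 2(i) gives the upper bound.

(ii). For large $k$, Lemma 5 gives $t_k\le3\|x_k\|/\gamma$. If $\limsup k\|x_k\|<\gamma/6$, then eventually $t_k\le1/(2k)$. This implies $|z_k|\ge ck^{-1/2}$, a contradiction. □

In this example the constraint gradients are independent everywhere, and the Hessian of the Lagrangian is $E=H_k=H_k^{-1}$. Gradient differences equal steps, so the BFGS and DFP updates leave $H_0=E$ unchanged. All hypotheses of [12, Theorem 3] hold.

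For a concrete case, take the values $\alpha=0.3$ and $\theta=0.75$ used in [12], and $x_0=(0,0,10^{-4}\gamma)\in T$. By (15), more than $4\times10^5$ iterations are needed to halve the error. A single unit gradient step would solve the problem.

The same construction shows that both exponents in Theorem 1 are sharp.

**Theorem 4.** *For every sufficiently small $\tau>0$, there is a convex problem (11) with minimizer $x^*=0$ on which the algorithm with $H_k=E$ has the following two runs.*

*(i) One run has $f(x_0)-f(x^*)\le r^2/2$, and $\chi(x_k)\ge\tau/2$ for all $k\le\frac32r^2K^{-2}\tau^{-4}$.*

*(ii) The other has $\|x_k\|\le2$ throughout, and $f(x_k)-f(x^*)\ge\tau/4$ for all $k\le3K^{-2}\tau^{-3}$.*

*Both runs satisfy A1–A3 with constants independent of $\tau$.*

*Proof.* Take $\varphi(z)=\tau(\sqrt{\tau^2+z^2}-\tau)$. Then $\varphi\ge0$, $0<\varphi''\le1$ and $|\varphi'|\le\tau$. Moreover $\tau(|z|-\tau)\le\varphi(z)\le\tau|z|$, and $\varphi'(z)\ge\tau/2$ for $z\ge\tau$.

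Let $x_0=(0,0,z_0)$ with $4\tau\le z_0\le r^2/(2\tau)$. Then $x_0\in T$. By Lemma 6, the iterates stay in $T$, the numbers $z_k$ stay positive, and
$$0<z_k-z_{k+1}=t_k\varphi'(z_k)\le K^2\tau^3/6 .$$
So $z_k\ge z_0/2$ for $k\le3z_0K^{-2}\tau^{-3}$. For these $k$ we have $f(x_k)\ge\tau z_0/4$. The constraints do not involve $z$, so also $\chi(x_k)\ge\varphi'(z_k)\ge\tau/2$.

Take $z_0=r^2/(2\tau)$ for (i) and $z_0=1$ for (ii). The assumptions hold with $L=G=a=b=1$, $f_{\rm low}=0$ and $\bar\epsilon=\gamma$. □

The last two examples use metrics chosen as functions of the iterates. They satisfy A3, but we do not claim that a standard quasi-Newton formula produces them.

On a convex quadratic program that has a solution, variable metric projection onto the feasible set, with an Armijo search and metrics satisfying A3, gives linearly convergent iterates [11]. The explicit direction loses even convergence.

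**Theorem 5.** *There are a convex quadratic program in $R^4$ and metrics $H_k\to E$ for which A1–A3 hold, the iterates are bounded, and their cluster points form a line segment of length 2.*

*Proof.* Add to the problem of Theorem 3 a fourth variable $\xi$ on which no function depends. Start at $(0,0,r,0)$. With $e_4$ the fourth unit vector, put
$$H_k=S_kS_k^T,\qquad S_k=E+\kappa_k\,e_4\,(1,\operatorname{sign}q_k,0,0),\qquad|\kappa_k|=\frac1{\log(k+3)},$$
where $q_k$ is the number $q$ computed at $x_k$ with the identity metric. These matrices satisfy A3 and tend to $E$, whatever the signs of $\kappa_k$.

We have $S_k^TA=A$ and $S_k^T\nabla f=\nabla f$. So $\lambda,U,p$ and $\psi$ are the same as for the identity metric, while $P\nabla f$ and $B^T$ are multiplied on the left by $S_k$. Step 3 fails as before. The first three coordinates of $d$ are still given by (12), with $M=2D\ge2|q|$.

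Hence Lemmas 5 and 6 and inequality (15) apply. With Lemma 2 they give $t_k\ge cz_k^2\ge c/(k+1)$. The decrease $c\psi_k^2$ gives $\psi_k\to0$, so $(v_k,w_k,z_k)\to0$ by Lemma 5.

The fourth coordinate satisfies
$$\xi_{k+1}-\xi_k=\kappa_kt_k\big[\rho M+(1-\rho)(|q|-\omega)\big].$$
By (13), the bracket is at least $\gamma$. Thus the increment has the sign of $\kappa_k$, and
$$\frac{c}{(k+1)\log(k+3)}\le|\xi_{k+1}-\xi_k|\le\sqrt2\,\|y_{k+1}-y_k\|\to0 .$$
The lower bounds have infinite sum. Choose $\kappa_k>0$ until $\xi_k>1$, then $\kappa_k<0$ until $\xi_k<-1$, and repeat. The cluster set is $\{(0,0,0)\}\times[-1,1]$. □

Finally, we show that Theorem 2(iii) is sharp.

**Theorem 6.** *There is a run on a convex quadratic program in $R^3$ for which A1–A4 hold, $\nabla f(x^*)\ne0$, the working set is constant, and $\limsup_kk\|x_k-x^*\|>0$.*

*Proof.* Write $x=(\xi,v,z)$ and consider
$$\min\ \xi+\tfrac12(v^2+z^2)\qquad\text{s.t.}\quad-\xi\le0,\quad-v-\gamma\le0 .$$
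The solution is $x^*=0$. Start at $(0,0,z_0)$ with $z_0>0$ small. As before, $J=\{1,2\}$ throughout and Step 3 always fails. Monotonicity of $f$ gives $|z|\le z_0$. All constants below are independent of $k$ and $z_0$.

Put $h=\alpha/8$, $\nu=-v/z$ and $N=v^2+z^2$. With $e_1,e_3$ the first and third unit vectors, choose
$$H=e_1e_1^T+\ell\ell^T+he_3e_3^T,\qquad \ell=(0,1,\kappa)^T,\qquad\kappa=\begin{cases}\nu,&\nu\le h,\\0,&\nu>h.\end{cases}$$
Then $P=he_3e_3^T$, $B^T=-(e_1,\ell)$ and $\lambda=(1,\ v+\kappa z)^T$. Hence
$$\psi=hz^2+\xi+\lambda_2u_2,\qquad d_v=\rho D-(1-\rho)u_2,\qquad d_z=\kappa d_v-hz.$$

We prove by induction that

$$z>0,\qquad|\nu|\le2h,\qquad\xi\le N/2. \tag{16}$$

These conditions give A3 with fixed constants. They also give $hz^2\le\psi=O(z^2)$, and then $\rho D=O(z^2)$ by (7).

If $\nu\le h$, then $\lambda_2=0$ and $u_2=\gamma+v$, so the iteration is long. Here $D\ge\gamma/2$ and $d_v=-\gamma+O(z)$. Since $-\nabla f^Td\le\psi$, descent forces $t\le2\psi/d_v^2=O(z^2)$. Hence $z_+=z(1+O(z))$ and

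$$0\le\nu_+-\nu=-t\,(d_v+\nu d_z)/z_+=O(z). \tag{17}$$

If $\nu>h$, then $u_2=\lambda_2=v<0$, so the iteration is short. Here $hz\le D=O(z)$, $\rho=O(z)$ and $d_v=-v+O(z^2)$. Lemma 2 gives $t\ge\bar t$ for a constant $\bar t>0$. Hence $z_+=(1-ht)z$ and

$$\nu_+=\frac{1-t}{1-ht}\,\nu+O(z),\qquad 0\le\frac{1-t}{1-ht}\le1-\frac{\bar t}2 . \tag{18}$$

For small $z_0$, the first two conditions of (16) are thus preserved. In both cases
$$-(vd_v+zd_z)=hz^2-\lambda_2d_v\le hz^2+v^2+O(z^3)\le\alpha N/4,$$
so that

$$N_+\ge(1-\alpha t/2)N. \tag{19}$$

By (4), $f(x_+)\le f(x)-\alpha t\xi$. Therefore
$$N_+/2-\xi_+=N_+-f(x_+)\ge(1-\alpha t)(N/2-\xi)\ge0,$$
which completes the induction. Theorem 1(ii) gives $x_k\to0$, so A4 holds.

The first iteration is long. By (17), a short iteration that follows a long one starts with $\nu\le h+O(z)$. By (18), it ends with $\nu_+\le h(1-\bar t/4)$, so the next iteration is long again. Hence every short iteration ends with this bound.

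Let iteration $k$ be short. All later iterates have $z^2\le2f(x_k)\le2N_k$. By (17), at least $n_k=\lfloor cN_k^{-1/2}\rfloor$ long iterations follow, each with $t=O(N_k)$. For $i=k+1+n_k$, inequality (19) gives
$$N_i\ge\tfrac34\big(1-O(N_k^{1/2})\big)N_k\ge N_k/2 .$$
Thus $i\|x_i\|$ is bounded below by a positive constant. This proves the theorem if infinitely many iterations are short. Otherwise, (19) and $t=O(N)$ show that $1/N_k=O(k)$, and the conclusion follows again. □
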